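# Non-Stochastic Control from the Loss Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown linear system with adversarial perturbations and convex costs, by a learner that chooses a linear controller and observes nothing but the scalar cost. It sees no states, outputs or inputs. Against the controllers satisfying a small-gain condition, we show that the optimal regret exponent is $2/3$, the same as when the system is known and all its signals are observed. We also give a polynomial-time algorithm with regret $\tilde O(T^{3/4})$, or $\tilde O(T^{2/3})$ for smooth costs. The difficulty is that the cost is convex only in coordinates that depend on the unknown system. To handle it, we show that bandit convex optimization in unknown smooth coordinates has regret $n^{1/2+\epsilon}$, with polynomial dependence on the dimension and logarithmic dependence on the number of candidate coordinate systems.

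## 1 Introduction

The simplest form of reinforcement learning is policy search: set the parameters of a controller, run it, record the cost, and adjust. It needs no model and no access to the signals inside the loop. Its guarantees for linear systems have mostly concerned one fixed cost and stochastic noise.

Gradu, Hallman and Hazan [1] brought scalar feedback to non-stochastic control, where both costs and perturbations are adversarial. Their learner has a second source of information, however. It watches the state and recovers the perturbations, using a model that is exact or whose error vanishes as $T$ grows. This recovery is what makes the problem convex, and later work on bandit control relies on it too.

We ask whether this second source is needed. Without it the cost is a non-convex function of the controller, and the observed costs need not determine the system. We show that the learner nevertheless loses nothing in the exponent of its regret.

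### 1.1 Our Results

The plant is a stable, partially observed linear system of any order, with unknown transfer function $G$. At each step the learner selects a linear filter $K_t$ from outputs to inputs, and is told only the number $c_t(x_t,u_t)$. It knows a bound on the gain of $G$. It competes with all filters whose gain, multiplied by that bound, is below one by a fixed margin. This is the small-gain condition, under which every such controller stabilizes every such plant.

**Theorem 1.1 (Informal Statement).** For every $\epsilon>0$ there is an algorithm that observes only the costs and, for adversarial perturbations and convex Lipschitz costs, has
$$\text{Regret}\le \mathrm{poly}_\epsilon(\text{natural parameters})\cdot T^{2/3+\epsilon}.$$
Regret $\Omega(T^{2/3}/\log T)$ is unavoidable with bandit costs, even if the system is known and all its signals are observed.

This algorithm is not computationally efficient. The next one is.

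**Theorem 1.2 (Informal Statement).** In the same setting, a polynomial-time algorithm has regret $\tilde O(T^{3/4})$. For smooth costs its regret is $\tilde O(T^{2/3})$.

To our knowledge, no regret bound $T^{1-c}$ with polynomial dependence on the dimension was known under this feedback. Both theorems cover the full disturbance-action class of [1], given a model whose error is a small constant independent of $T$ (Corollary 6.3).

**Techniques.** The cost is convex in the Youla parameter $K(I-GK)^{-1}$ [2], which the learner cannot compute. Each hypothesis about $G$ and the best controller gives a vector field on controllers, namely the straight-line motion towards that controller in Youla coordinates. We compete with these fields.

For Theorem 1.1 we find a point at which the hypotheses disagree about the loss. If they agreed everywhere, following randomly chosen fields would lead below the minimum of their average loss. The obstacle is that a point reached along a field depends on that field. We add noise along Lie brackets, so that earlier steps of the walk conceal the latest one.

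For Theorem 1.2 we use that the fields are of Riccati type and lie in a convex set described by matrix inequalities. We run gradient descent on the field and play its zero.

**Paper outline.** Sections 2 and 3 treat bandit optimization in unknown coordinates. Section 4 sets up the control problem. Sections 5 and 6 prove the two theorems.

### 1.2 Related Work

**Non-stochastic control.** The convex approach is due to Agarwal et al. [3], and was extended to unknown and partially observed systems in [4, 5]. With bandit feedback, [1] obtains $\tilde O(T^{3/4})$, and Cassel and Koren [6] obtain $\tilde O(T^{2/3})$ for smooth costs. For known systems with strongly convex smooth costs, the rate is $\tilde O(\sqrt T)$ [7, 8]. The closest work in aim is the model-free method of Ghai et al. [9], which has the rates of Theorem 1.2. It needs an observed signal that is a fixed invertible linear image of the perturbation, built from states and a value function or simulator.

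**Policy search.** Derivative-free methods converge for the linear quadratic regulator [10, 11]. These results are for a fixed objective.

**Hidden convexity.** Ghai, Lu and Hazan [12] and Barakat et al. [13] analyze gradient descent on losses that are convex after an unknown reparameterization, under a Hessian compatibility condition. The latter prove a $T^{3/4}$ bandit bound, and show that gradient descent can have linear regret without the condition. We do not need the condition, but assume a known family of candidate reparameterizations.

**Bandit convex optimization.** In known coordinates the regret is $\tilde O(\mathrm{poly}(d)\sqrt n)$ [14, 15, 16, 17]. We use the Bayesian reduction of [18, 19, 14]. Our walk is related to the random contractions defining the kernel of [15]. Playing the fixed point of a learned map is the scheme of Gordon, Greenwald and Marks [20].

## 2 Preliminaries

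**Bandit convex optimization in unknown coordinates.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter at most $\Lambda$, where $\Lambda\ge1$. A *chart* is a smooth diffeomorphism $\varphi$ of $\mathbb R^d$ with $\varphi(\mathcal K)$ convex. A function $f$ is *$\varphi$-convex* if $f\circ\varphi^{-1}$ is convex on $\varphi(\mathcal K)$. For $z\in\mathcal K$ define
$$V_{\varphi,z}(x)=D\varphi(x)^{-1}\big(\varphi(z)-\varphi(x)\big).$$
Following this field for time $t$ takes $x\in\mathcal K$ to the point $x'\in\mathcal K$ with
$$\varphi(x')=\exp(-t)\varphi(x)+(1-\exp(-t))\varphi(z).\tag{2.1}$$

The learner knows a finite family $\Phi$ of charts. An oblivious adversary secretly picks $\varphi\in\Phi$ and $\Lambda$-Lipschitz, $\varphi$-convex losses $f_1,\dots,f_n:\mathcal K\to[0,1]$. In round $t$ the learner plays $x_t\in\mathcal K$ and sees one random bit with mean $f_t(x_t)$. Its regret is $\mathbb E\sum_t f_t(x_t)-\min_z\sum_t f_t(z)$.

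## 3 BCO in Unknown Coordinates

**Theorem 3.1.** Fix an integer $k\ge1$. Suppose that for all $\varphi\in\Phi$ and $z\in\mathcal K$, the partial derivatives of $V_{\varphi,z}$ of orders $0,\dots,k$ are bounded by $\Lambda$ on $\mathcal K$. Then some learner has
$$\text{Regret}\le(2d\Lambda\log 3n)^{C_k}\sqrt{\log(2|\Phi|)}\;n^{\frac12+\frac1{2k+2}},$$
where $C_k$ depends only on $k$.

Section 3.1 states the key lemma and the algebra we need. Section 3.2 constructs a random walk, Section 3.3 uses it to prove the lemma, and Section 3.4 deduces the theorem.

### 3.1 Notation and Basic Results

Let $L=\lceil C'_kd\Lambda\log 3n\rceil$ and $\omega=\exp(-L)$. In this section, $\mathrm{poly}$ denotes a positive quantity bounded by a power of $L$ whose exponent depends only on $k$. We choose $C'_k$ last, and large enough that $\omega$ is smaller than each fixed power of $1/(nL)$ that occurs.

**Lemma 3.2 (Disagreement).** Let $\nu$ be a finitely supported distribution over indices $e$. Each $e$ carries a chart $\varphi_e\in\Phi$ and a $\Lambda$-Lipschitz, $\varphi_e$-convex function $f_e:\mathcal K\to[0,1]$ with $\min f_e\le b$. Let $\bar f:\mathcal K\to[0,1]$ be any $\Lambda$-Lipschitz function with $\min\bar f=b+\Delta$, where $\Delta\ge n^{-1/2}$. Then some $x\in\mathcal K$ satisfies
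$$\mathbb E_{e\sim\nu}\big(f_e(x)-\bar f(x)\big)^2\ge\varepsilon^2\big(\bar f(x)-b\big)^2,\qquad \varepsilon=\Delta^{1/k}/\mathrm{poly}.$$

Consider the truncated tensor algebra $\bigoplus_{i=0}^k(\mathbb R^D)^{\otimes i}$. We norm it by the sum of the Euclidean norms of the components, which is submultiplicative. The exponentials of Lie polynomials form a group $\mathbb G$, the free nilpotent group of step $k$. Let $\mathbb G_i$ be the normal subgroup whose components of degrees $1,\dots,i-1$ vanish. Thus $\mathbb G_1=\mathbb G$ and $\mathbb G_{k+1}=\{1\}$. For $\mathbf a=(a_1,\dots,a_k)$, write $B_i(\mathbf a)=[a_1,[a_2,\dots,a_i]]$, with $B_1(\mathbf a)=a_1$.

**Fact 3.3.**

1. The degree-$i$ component $Y$ of $h\in\mathbb G_i$ is a Lie polynomial. Modulo $\mathbb G_{i+1}$, the element $h\equiv\exp Y$ is central, and $\exp(Z+Y)\equiv\exp Z\exp Y$ for every Lie polynomial $Z$.
2. The linear map $a_1\otimes\dots\otimes a_i\mapsto B_i(\mathbf a)$ multiplies each homogeneous Lie polynomial of degree $i$ by $i$.
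3. There are $q\in\mathbb N$, $c\in(0,1]$ and a product $g^\circ(\mathbf a)$ of factors $\exp(ta_i)$, all depending only on $k$, with the following property. Whenever $\|\xi\|_\infty\le c$,
$$g(\xi;\mathbf a):=g^\circ(\mathbf a)\exp\Big(\sum_{i=1}^k\xi_iB_i(\mathbf a)\Big)$$
is a product of $q$ factors $\exp(ta_i)$, whose times $t\in[0,1]$ sum to at least one. The factorization is a Borel function of $\xi$ alone.

Part 1 follows from the Baker–Campbell–Hausdorff formula, and part 2 is the Dynkin–Specht–Wever lemma [21].

For part 3 we use Krener's theorem [22]: if $a_1,\dots,a_k$ generate the Lie algebra of a Lie group, then the products of factors $\exp(ta_i)$ with $t\ge0$ contain an open set. Apply it to the free nilpotent group on $k$ generators. By Baire's theorem, a bounded number of factors with $t\le1$ suffices. Prefix the factor $\exp(a_1)$, take $g^\circ$ in the resulting open set, and choose the lexicographically first factorization. The identities persist when vectors are substituted for the generators.

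### 3.2 Construction of the random walk

In the setting of Lemma 3.2, let $x_0$ minimize $\bar f$, let $z_e$ minimize $f_e$, and put $V_e=V_{\varphi_e,z_e}$. Let $j_e\in\mathbb R^D$ list the partial derivatives of $V_e$ at $x_0$ of orders $0,\dots,k-1$. Both $D$ and $\|j_e\|$ are at most $\mathrm{poly}$.

**Lemma 3.4.** There are a random pair $(e,a)$ and a fixed matrix $U$ such that the law of $e$ is at most $2\nu$, and
$$\mathbb E\,aa^\top=I,\qquad\|a\|\le\mathrm{poly},\qquad\|Ua-j_e\|\le\mathrm{poly}\cdot\omega.$$

*Proof.* We remove outliers as Dunagan and Vempala do [23]. For a set $E$ of indices let $\Sigma=\omega^2I+\sum_{e\in E}\nu(e)j_ej_e^\top$. Put $\beta=2D\log(1+\max_e\|j_e\|^2/\omega^2)\le\mathrm{poly}$.

Starting from all indices, repeatedly delete one with $j_e^\top\Sigma^{-1}j_e>\beta$. Each deletion lowers $\log\det\Sigma$ by at least $\beta\nu(e)$, and the total decrease is at most $\beta/2$. So the final set has $\nu(E)\ge1/2$.

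Draw $e\sim\nu(\cdot\mid E)$ and an independent uniform $w\in\{\pm1\}^D$. Then
$$a=\Sigma^{-1/2}\big(\sqrt{\nu(E)}\,j_e+\omega w\big),\qquad U=(\Sigma/\nu(E))^{1/2}$$
have the stated properties, with $\|a\|\le\sqrt\beta+\sqrt D$. ∎

Call $(e,a)$ a *letter*. A *path* starts at $x_0$ and follows $V_{e_1}$ for time $t_1$, then $V_{e_2}$ for time $t_2$, and so on, for letters $(e_i,a_i)$. Its *signature* is $\exp(t_1a_1)\exp(t_2a_2)\cdots\in\mathbb G$. The next lemma is the Chen–Fliess expansion.

**Lemma 3.5.** There is a continuous map $X:\mathbb G\to\mathcal K$ such that every path of duration $\tau\le1$ and signature $S$ ends within $\mathrm{poly}\cdot(\tau^{k+1}+\omega)$ of $X(S)$.

*Proof.* View the fields as differential operators, and let $(e(t),a(t))$ be the letter in use at time $t$. Applying the fundamental theorem of calculus $k+1$ times shows that the endpoint is
$$x_0+\sum_{i=1}^k\int_{0<t_1<\dots<t_i<\tau}(V_{e(t_1)}\cdots V_{e(t_i)}\,\mathrm{id})(x_0)\,dt,$$
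up to an error $\mathrm{poly}\cdot\tau^{k+1}$.

The $i$-th integrand is a fixed multilinear function, of norm at most $\mathrm{poly}$, of $j_{e(t_1)},\dots,j_{e(t_i)}$. Replacing each $j_e$ by $Ua$ changes it by at most $\mathrm{poly}\cdot\omega$. The result is affine in $S$, whose degree-$i$ component is the same iterated integral of $a(t_1)\otimes\dots\otimes a(t_i)$. Let $X$ be this affine map followed by projection onto $\mathcal K$. ∎

The walk has parameters $N\in\mathbb N$ and $\rho\le1/(3qNL)$, and runs for $3NL$ stages. Stage $l$ draws $k$ independent letters, with vectors $\mathbf a_l$, and independent noise $\xi_l\sim\mathcal N(0,\sigma^2I_k)$, where $\sigma=c/L$. Set $S_0=1$ and
$$\rho_l=\rho(1+1/N)^{l-3NL},\qquad S_l=S_{l-1}\,g(\xi_l;\rho_l\mathbf a_l).$$

Let $\mathcal E$ be the event that $\|\xi_l\|_\infty\le c$ for all $l$. If $N\le\mathrm{poly}$, Gaussian tails give $\Pr(\mathcal E)\ge1-\omega$. On $\mathcal E$, Fact 3.3 realizes the walk as a path of duration at most one. Stage $l$ has $q$ moves and lasts between $\rho_l$ and $q\rho_l$. Note that $\rho_l\le\omega$ for $l\le N$, and that the last stage lasts at least $\rho$.

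### 3.3 Properties of the random walk

The next lemma shows that earlier noise can absorb the moves of the current stage.

**Lemma 3.6 (Absorption).** Given $R\le\mathrm{poly}$, there is $N\le\mathrm{poly}$, independent of $\rho$, such that the following holds for each $l>N$, with probability at least $1-\omega$ over the letters of the earlier stages. For every $h\in\mathbb G$ whose components of degrees $i\ge1$ have norm at most $R\rho_l^i$, and every Borel $\psi:\mathbb G\to[0,1]$,
$$\mathbb E_\xi\,\psi(S_{l-1}h)\le2\big(\mathbb E_\xi\,\psi(S_{l-1})^2\big)^{1/2}+\omega.$$

*Proof.* Dividing degree-$i$ components by $\rho_l^i$ is an automorphism. So we may assume $\rho_l=1$ and $\|h\|\le R_1:=1+kR$. The preceding $N$ stages then have scales in $[1/3,1]$.

Going backwards in time, split these stages into windows of lengths $N_1,\dots,N_k$, chosen below. Write
$$S_{l-1}=S_{l-N-1}W_k(\xi)\cdots W_1(\xi),$$
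where $W_i$ is the product over window $i$.

*Spanning.* The tensors $a_1\otimes\dots\otimes a_i$ of the stages in window $i$ are independent, have identity second moment, and have norm at most $\mathrm{poly}$. The matrix Chernoff bound [24] applies once $N_i$ exceeds a suitable $\mathrm{poly}$. It shows that their outer products sum to at least $(N_i/2)I$ with probability at least $1-\omega/k$. Assume this holds in every window.

Every tensor $Y$ of degree $i$ is then a combination of these tensors, with a coefficient vector of norm at most $\sqrt{2/N_i}\,\|Y\|$. If $Y$ is a Lie polynomial, Fact 3.3(2) gives
$$Y=\sum_{l'\in\text{window }i}\alpha_{l'}B_i(\rho_{l'}\mathbf a_{l'}),\qquad\|\alpha\|\le3^k\sqrt{2/N_i}\,\|Y\|.\tag{3.1}$$

*Shifting the noise.* Put $h_1=h$. Given $h_i\in\mathbb G_i$, apply (3.1) to its degree-$i$ component. Define $\xi'$ on window $i$ by adding $\alpha_{l'}$ to the $i$-th coordinate of each $\xi_{l'}$. By Fact 3.3(1), $W_i(\xi')\equiv W_i(\xi)h_i$ modulo $\mathbb G_{i+1}$. Hence
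$$h_{i+1}:=W_i(\xi)\,h_i\,W_i(\xi')^{-1}\in\mathbb G_{i+1}.$$
Since $W_i(\xi)h_i=h_{i+1}W_i(\xi')$ and $h_{k+1}=1$, we get $S_{l-1}(\xi)h=S_{l-1}(\xi')$.

*Size of the shift.* On $\mathcal E$, and provided $\|\alpha\|\le1$, each factor of $W_i(\xi)$ or $W_i(\xi')^{-1}$ is $1$ plus terms of positive degree and norm at most $\mathrm{poly}$. A product of $N_i$ such factors has norm at most $(1+N_i\,\mathrm{poly})^k$. Therefore $\|h_i\|\le R_i$ implies
$$\|h_{i+1}\|\le R_{i+1}:=\mathrm{poly}\cdot N_i^{2k}R_i.$$
Choose $N_1,\dots,N_k$ in turn, each large enough for the spanning step and for $3^k\sqrt{2/N_i}\,R_i\le\sigma/\sqrt k$. There are only $k$ choices, so $N=\sum_iN_i\le\mathrm{poly}$. Off $\mathcal E$, stop shifting at the first window with $\|h_i\|>R_i$.

*Change of measure.* The shift in window $i$ has norm at most $\sigma/\sqrt k$. It depends only on $\xi$ in windows $1,\dots,i-1$, or equivalently on $\xi'$ there. A Gaussian shift by $\alpha$ has a likelihood ratio with second moment $\exp(\|\alpha\|^2/\sigma^2)$. Conditioning window by window, the likelihood ratio of $\xi'$ to $\xi$ has second moment at most $\exp(1)<4$. Cauchy–Schwarz and $\Pr(\mathcal E)\ge1-\omega$ finish the proof. ∎

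**Proof of Lemma 3.2.** Suppose that no $x$ works, and define
$$\mathrm{err}_e(x)=\min\Big\{1,\frac{|f_e(x)-\bar f(x)|}{\bar f(x)-b}\Big\}.$$
This function is $3\Lambda/\Delta$-Lipschitz. For a random letter, $\mathbb E\,\mathrm{err}_e(x)^2\le2\varepsilon^2$ at every fixed $x$.

Suppose a move follows $V_e$ for time $t$, from $x$ to $x'$. By (2.1), $f_e(x')-b\le\exp(-t)(f_e(x)-b)$. If the errors at both ends are at most $1/2$, it follows that
$$\log(\bar f(x')-b)\le\log(\bar f(x)-b)-t+\mathrm{err}_e(x)+2\,\mathrm{err}_e(x').\tag{3.2}$$

Fix a stage $l$, one of its $q+1$ vertices $x$, and one of its $k$ letters $e$. We claim that
$$\mathbb E[1_{\mathcal E}\,\mathrm{err}_e(x)]\le3\varepsilon+\mathrm{poly}\cdot(\rho^{k+1}+\omega)/\Delta.\tag{3.3}$$

For $l\le N$, this holds because $\|x-x_0\|\le\mathrm{poly}\cdot\omega$.

For $l>N$, condition on the letters and noise of stage $l$, with $\|\xi_l\|_\infty\le c$. The signature $h$ of the part of that stage leading to $x$ satisfies the hypothesis of Lemma 3.6, with an $R\le\mathrm{poly}$ that does not depend on $N$. Take $N$ from that lemma, and apply it to $\psi=\mathrm{err}_e\circ X$. Now average over the conditioning. Since $e$ is independent of $S_{l-1}$, Jensen's inequality gives
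$$\mathbb E\big[1_{\mathcal E}\,\mathrm{err}_e(X(S_{l-1}h))\big]\le2\sqrt2\,\varepsilon+2\omega.$$
Lemma 3.5 and the Lipschitz bound yield (3.3).

Let $Z$ be the sum of $\mathrm{err}_e(x)$ over all stages and their vertices and letters. Then
$$\mathbb E[1_{\mathcal E}Z]\le P_1\big(\varepsilon+(\rho^{k+1}+\omega)/\Delta\big)$$
for some $P_1$, independent of $\rho$, with $3qNL\le P_1\le\mathrm{poly}$. Choose
$$\rho=\frac{\Delta^{1/k}}{100P_1},\qquad\varepsilon=\frac{\rho}{100P_1}.$$
The expectation is then at most $3\rho/100$, so some outcome in $\mathcal E$ has $Z\le\rho/10$. Summing (3.2) along that path shows that $\log(\bar f-b)$ falls by at least $\rho-3Z>0$. This contradicts the minimality of $\bar f(x_0)$. ∎

### 3.4 Proof of Theorem 3.1

Restrict the learner and the comparator $z$ to an $\omega$-net $\mathcal N$ of $\mathcal K$, with $\log|\mathcal N|\le\mathrm{poly}$. Restricting $z$ changes the regret by at most one. There are finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayesian regret under each finitely supported prior on $(\varphi,z,f_1,\dots,f_n)$.

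Let $e=(\varphi,z)$. Fix a round $t$, condition on the history, and put $f_e=\mathbb E[f_t\mid e]$ and $\bar f=\mathbb Ef_e$. Each $f_e$ is convex in its own chart. Playing $x$ has expected regret at most
$$\bar f(x)-\min\bar f+R_0,\qquad R_0:=\mathbb E(\min\bar f-\min f_e)_+.$$
Let $v_t=\mathbb E(f_e(x_t)-\bar f(x_t))^2$. By Pinsker's inequality, the round reveals at least $2v_t$ nats about $e$. The chain rule gives $2\sum_t\mathbb Ev_t\le\log(|\Phi||\mathcal N|)$.

Put $\Delta_0=n^{-k/(2k+2)}$. If $R_0\le2\Delta_0$, play a minimizer of $\bar f$.

Otherwise let $p(\Delta)=\Pr(\min f_e\le\min\bar f-\Delta)$. Since $R_0\le\Delta_0+\int_{\Delta_0}^1p(\Delta)\,d\Delta$, some $\Delta\in[\Delta_0,1]$ has $R_0\le p\Delta\log n$, where $p=p(\Delta)$. Apply Lemma 3.2 to the posterior conditioned on this event, with $b=\min\bar f-\Delta$. It gives a point $x$, and we put $g=\bar f(x)-b\ge\Delta$.

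Play $x$ with probability $p\Delta/g$, and a minimizer of $\bar f$ otherwise. The regret of the round is at most $(1+\log n)p\Delta$, while
$$v_t\ge\frac{p\Delta}{g}\cdot p\,\varepsilon^2g^2\ge(\varepsilon p\Delta)^2.$$

Rounding the action to $\mathcal N$ changes the regret and $\sqrt{v_t}$ by at most $2\Lambda\omega$. So in both cases the regret of the round is at most $3\Delta_0+\mathrm{poly}\cdot\Delta_0^{-1/k}\sqrt{v_t}$. By Cauchy–Schwarz, the total is at most
$$3n\Delta_0+\mathrm{poly}\cdot\Delta_0^{-1/k}\sqrt{n\log(|\Phi||\mathcal N|)},$$
which is the claimed bound. ∎

## 4 Application to Online Control of LDS

A *filter* $E(z)=\sum_{i\ge0}E^{[i]}z^i$ acts by $(Ev)_t=\sum_iE^{[i]}v_{t-i}$ on signals that vanish for $t\le0$. Let $\|E\|_r=\sup_{|z|<r}\|E(z)\|_{\rm op}$, so that $\|E^{[i]}\|_{\rm op}\le r^{-i}\|E\|_r$. Fix $\gamma\in(0,1/2]$ and $\kappa\ge2$, and put $r=\exp(\gamma)$.

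The plant has input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, and a state $x_t$ of any dimension:
$$x=x^\circ+Fu,\qquad y=y^\circ+Gu,\qquad G^{[0]}=0.$$
Here $x^\circ$ and $y^\circ$ are the responses to the perturbations and measurement noise under zero input. At time $t$ the learner picks a filter $K_t$, the loop applies $u_t=(K_ty)_t$, and the learner observes only $c_t(x_t,u_t)$.

**Assumptions.** An oblivious adversary chooses $F,G,x^\circ,y^\circ$ and the costs, subject to
$$\|G\|_r\le1-\gamma,\qquad\|F\|_r,\ \|x^\circ_t\|,\ \|y^\circ_t\|,\ |c_t(0,0)|\le\kappa.$$
Each $c_t$ is convex and $\kappa$-Lipschitz. We call the costs *smooth* if their gradients are also $\kappa$-Lipschitz. The learner knows $\gamma,\kappa,m,p$ and $T$.

**Comparator class.** Let $\Pi=\{K:\|K\|_r\le1-\gamma\}$. By rescaling $y$, only the product of the bounds on $G$ and $K$ matters.

**Performance metric.** Let $(x^K,u^K)$ be the trajectory when $K$ is used throughout. Then
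$$\text{Regret}=\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\Pi}\sum_{t=1}^Tc_t(x_t^K,u_t^K).$$

**Parameterization.** From now on, $P$ denotes a polynomial in $\kappa,1/\gamma,m,p,\log T$ that may change from line to line. Let $s=\exp(\gamma/2)$ and $H=\lceil C\gamma^{-1}\log(\kappa mpT/\gamma)\rceil$, with $C$ large enough that every error $Ps^{-H}$ below is at most $T^{-4}$.

A parameter $\theta=(\theta^{[0]},\dots,\theta^{[H-1]})\in\mathbb R^d$, where $d=mpH$, defines the filter $K_\theta(z)=\sum_{i<H}\theta^{[i]}(z/r)^i$. We identify $\theta$ with the lower triangular block Toeplitz matrix having these blocks. Its Euclidean and operator norms agree up to a factor $P$.

For a filter $E$, let $[E]$ be the Toeplitz matrix with blocks $r^iE^{[i]}$, $i<H$. Then $[EE']=[E][E']$ and $\|[E]\|_{\rm op}\le\|E\|_r$. Conversely, the Carathéodory–Fejér theorem [25] says that each $\theta$ equals $[K]$ for some $K$ with $\|K\|_r=\|\theta\|_{\rm op}$.

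Let $\Theta=\{\theta:\|\theta\|_{\rm op}\le1\}$, and let $\Theta^+$ be its Euclidean neighborhood of radius $\gamma/(8H)$.

**Lemma 4.1.** Let $\Gamma$ be strictly lower triangular block Toeplitz, with $\|\Gamma\|_{\rm op}\le1-\gamma$. Then $\varphi_\Gamma(\theta)=\theta(I-\Gamma\theta)^{-1}$ is a chart for $\Theta$, and
$$V_{\varphi_\Gamma,\zeta}(\theta)=(\zeta-\theta)(I-\Gamma\zeta)^{-1}(I-\Gamma\theta).\tag{4.1}$$

*Proof.* Since $\Gamma\theta$ is nilpotent, $\varphi_\Gamma$ is polynomial, and so is its inverse $q\mapsto q(I+\Gamma q)^{-1}$. The image of $\Theta$ is given by
$$q^\top(I-\Gamma^\top\Gamma)q\preceq I+\Gamma q+q^\top\Gamma^\top.$$
This constraint is convex because $\Gamma^\top\Gamma\preceq I$. Formula (4.1) follows from the identities
$$D\varphi_\Gamma(\theta)v=(I-\theta\Gamma)^{-1}v(I-\Gamma\theta)^{-1},$$
$$\varphi_\Gamma(\zeta)-\varphi_\Gamma(\theta)=(I-\theta\Gamma)^{-1}(\zeta-\theta)(I-\Gamma\zeta)^{-1}.\qquad∎$$

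Split time into *segments* of length $H$. Let $\ell_j(\theta',\theta)$ be the average cost on segment $j$ when $K_{\theta'}$ is used before that segment and $K_\theta$ during it. Let $h_j(q)$ be the average cost on segment $j$ under the input $u=K_qy^\circ$. The function $h_j$ is convex and $P$-Lipschitz on all of $\mathbb R^d$. Put $f_j=h_j\circ\varphi_{[G]}$.

**Lemma 4.2.**

1. If a parameter $\theta_j\in\Theta^+$ is played on each segment $j$, all costs are bounded by $P$. The average cost on segment $j$ is within $T^{-4}$ of $\ell_j(\theta_{j-1},\theta_j)$, where $\theta_0:=\theta_1$.
2. For $\theta\in\Theta^+$, we have $|\ell_j(\theta,\theta)-f_j(\theta)|\le T^{-4}$. The average cost of $K\in\Pi$ on segment $j$ is within $T^{-4}$ of $f_j([K])$.
3. For arguments in $\Theta^+$, both $\ell_j$ and $f_j$ are $P$-Lipschitz. For smooth costs, so are their gradients.

*Proof.* For $\theta\in\Theta$, the filter $K_\theta$ is the truncation of some $K$ with $\|K\|_r\le1$. Hence $\|K_\theta\|_s\le1+\sum_{i\ge H}s^{-i}$. It follows that every complex $\theta$ within $\gamma/(4H)$ of $\Theta$ satisfies
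$$\|K_\theta\|_s\le1+\gamma/2,\qquad\|K_\theta\|_s\|G\|_s\le1-\gamma/2.$$
The same bounds hold for $K\in\Pi$. Below, $K$ is any of these filters.

Define $|v|_t^2=\sum_{i\le t}s^{2(i-t)}\|v_i\|^2$. Parseval's identity gives $|Ev|_t\le\|E\|_s|v|_t$. In particular $|u^K|_t\le P$.

Suppose two trajectories both use $K$ during $(t_0,t]$. The difference $v$ of their inputs satisfies $v=KGv$ on that interval. So $|v|_t\le s^{t_0-t}|v|_{t_0}+(1-\gamma/2)|v|_t$, that is,
$$|v|_t\le(2/\gamma)\,s^{t_0-t}|v|_{t_0}.\tag{4.2}$$
Their states at time $t$ differ by at most $\kappa|v|_t$.

Over a full segment, the factor in (4.2) is at most $1/2$. Comparing with $u^K$ on each segment shows by induction that $|u|_t\le P$ at the ends of segments, and hence at all times. Applying (4.2) on segments $j-1$ and $j$ then proves part 1.

For part 2, $u^K=Qy^\circ$ with $Q=K(I-GK)^{-1}$. We have $\|Q\|_s\le P$ and $[Q]=\varphi_{[G]}([K])$. Truncating $Q$ to $H$ terms changes each cost by at most $Ps^{-H}$.

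For part 3, the signals defining $\ell_j$ and the map $\varphi_{[G]}$ are polynomials in the parameters. They are bounded by $P$ on the complex neighborhood above. Cauchy's estimates bound their first two derivatives on $\Theta^+$. ∎

## 5 Optimal regret from the loss alone

**Theorem 5.1.** For every integer $k\ge1$, some algorithm that observes only the costs has
$$\text{Regret}\le P^{C_k}\,T^{\frac23+\frac1{3k+3}}.$$

*Proof.* On $\Theta$, the map $\varphi_\Gamma$ is $P$-Lipschitz in $\Gamma$. Take a net of the matrices in Lemma 4.1, fine enough that one of its members has $|h_j\circ\varphi_\Gamma-f_j|\le T^{-4}$ on $\Theta$ for all $j$. The resulting family $\Phi$ has $\log|\Phi|\le P$. The fields (4.1) are quadratic with coefficients bounded by $P$, so Theorem 3.1 applies with $\mathcal K=\Theta$ and $\Lambda=P$.

We batch as in [26]. Form $n\le T^{2/3}$ blocks, each of $\lceil T^{1/3}\rceil+1$ segments. On each block, play the parameter proposed by the learner of Theorem 3.1. Average the observed costs over all but the first segment, map the result affinely from $[-P,P]$ to $[0,1]$, and return a bit with that mean.

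By Lemma 4.2, this mean is within $3T^{-4}$ of the corresponding normalized average of $h_j\circ\varphi_\Gamma$. That average is a $\varphi_\Gamma$-convex function fixed in advance. So the run can be coupled to an exact instance of Section 2, with failure probability at most $3T^{-3}$.

The first segments of the blocks, and any leftover steps, contribute at most $PT^{2/3}$. The remaining steps contribute at most $P^{C_k}T^{1/3}n^{\frac12+\frac1{2k+2}}$, after enlarging $C_k$. ∎

The matching lower bound adapts the construction of Dekel, Ding, Koren and Peres [27].

**Proposition 5.2.** There is a fixed plant, with fixed $x^\circ$ and $y^\circ$, on which every controller with bandit feedback has regret $\Omega(T^{2/3}/\log T)$ for some sequence of convex Lipschitz costs. This holds even if it sees all signals and chooses $u_t$ freely.

*Proof.* Take scalar signals with $x_t=u_{t-1}$ and $y_t=1$. Let $w=\lfloor\log_2T\rfloor+1$, and obtain $\pi(t)$ by clearing the lowest nonzero bit of $t$. Iterating $\pi$ reaches $0$ within $w$ steps, and each time lies in at most $w$ of the intervals $(\pi(t),t]$.

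Let $W_0=0$ and $W_t=W_{\pi(t)}+\mathcal N(0,1/(16w^2))$, with independent increments. For a sign $\chi$ and $\epsilon=T^{-1/3}/(2w)$, set
$$c_t(x,u)=\mathrm{clip}_{[-1,1]}(W_t)+\epsilon|u-\chi/2|+|u-x|.$$
Let $\bar u_t$ be $u_t$ clipped to $[-1/2,1/2]$. The regret against $K=\chi/2$ is at least $Z_\chi-1/2$, where
$$Z_\chi=\sum_t\big(\epsilon|\bar u_t-\chi/2|+|\bar u_t-\bar u_{t-1}|\big)\le2T.$$

Some $W_t$ is clipped with probability at most $T^{-2}$. Removing that clipping therefore changes $\mathbb EZ_\chi$ by $O(1)$. Up to terms known to the learner, the observation is then $W_t-\epsilon\chi\bar u_t$. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=32\epsilon^2w^2\sum_t\mathbb E_+(\bar u_t-\bar u_{\pi(t)})^2\le32\epsilon^2w^3\,\mathbb E_+Z_+.$$
If this divergence exceeds $1/2$, then $\mathbb E_+Z_+\ge T^{2/3}/(16w)$. Otherwise the total variation distance is at most $1/2$, and $\mathbb E_+Z_++\mathbb E_-Z_-\ge\epsilon T/2=T^{2/3}/(4w)$. ∎

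## 6 Efficient control from the loss alone

Let $J=\mathrm{diag}(I_{Hp},-I_{Hm})$. Let $\mathcal M$ be the set of real matrices $M$, partitioned like $J$ into four lower triangular block Toeplitz parts, such that
$$\|M\|_{\rm op}\le3/\gamma,\qquad\langle JMv,v\rangle\ge(\gamma/8)\|v\|^2\quad\text{for all }v.$$
This set is convex. Each $M$ defines a vector field that is linear in $M$:
$$W_M(\theta)=\begin{pmatrix}-\theta&I\end{pmatrix}M\begin{pmatrix}I\\ \theta\end{pmatrix}.$$
The equation $W_M(\theta)=0$ is a Riccati equation. We solve it by the classical invariant subspace method [28].

**Lemma 6.1.**

1. If $\|\zeta\|_{\rm op}\le1-\gamma$, the field (4.1) equals $W_{M^\star}$ for some $M^\star\in\mathcal M$.
2. There is a $P$-Lipschitz map $M\mapsto\theta(M)$ from $\mathcal M$ to $\Theta$ with $W_M(\theta(M))=0$.

*Proof.* (1) The matrix
$$R(\zeta,\Gamma)=\begin{pmatrix}I\\ \zeta\end{pmatrix}(I-\Gamma\zeta)^{-1}\begin{pmatrix}I&-\Gamma\end{pmatrix}$$
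is the projection onto $\{(y,\zeta y)\}$ along $\{(\Gamma u,u)\}$. Its norm is at most $2/\gamma$. Put $M^\star=R(\zeta,\Gamma)-I/2$. Multiplying out shows that $W_{M^\star}$ is (4.1).

Split $v=v_++v_-$ along these two subspaces. Since $\zeta$ and $\Gamma$ have norm at most $1-\gamma$, we have $\pm\langle Jv_\pm,v_\pm\rangle\ge(\gamma/2)\|v_\pm\|^2$. Hence
$$\langle JM^\star v,v\rangle=\tfrac12\langle Jv_+,v_+\rangle-\tfrac12\langle Jv_-,v_-\rangle\ge(\gamma/8)\|v\|^2.$$

(2) For purely imaginary $\lambda$ and complex $v$, we have $\mathrm{Re}\langle J(M-\lambda)v,v\rangle\ge(\gamma/8)\|v\|^2$. So the resolvent of $M$ has norm at most $8/\gamma$ on the boundary of the half-disc $\{\mathrm{Re}\,\lambda\ge0,\ |\lambda|\le4/\gamma\}$.

Integrating the resolvent along this boundary gives the spectral projection $R$ for the right half-plane. By the resolvent identity, $R$ is $P$-Lipschitz in $M$. It is a real polynomial in $M$, so its four parts $R_{11},\dots,R_{22}$ are lower triangular block Toeplitz.

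Along each nonzero solution of $\dot v=Mv$, the form $\langle Jv,v\rangle$ strictly increases. Solutions in the range of $R$ vanish as $t\to-\infty$, and those in its kernel vanish as $t\to+\infty$. So the form is positive definite on the range and negative definite on the kernel.

Counting dimensions, these subspaces are $\{(y,\theta y)\}$ and $\{(\Gamma'u,u)\}$ for strict contractions $\theta$ and $\Gamma'$. Thus $R=R(\theta,\Gamma')$. It follows that $\|R_{11}^{-1}\|_{\rm op}\le2$ and $\theta=R_{21}R_{11}^{-1}\in\Theta$. Invariance of the range under $M$ says that $W_M(\theta)=0$.

Finally, for a second matrix with projection $\hat R$ and zero $\hat\theta$,
$$\theta-\hat\theta=\big(R_{21}-\hat R_{21}-\hat\theta(R_{11}-\hat R_{11})\big)R_{11}^{-1}.$$
This gives the Lipschitz bound. ∎

The algorithm combines this lemma with the one-point gradient estimator of [29] and random update times as in [6].

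**Algorithm 1: Riccati Policy Search**

1. **Input:** $\eta,\delta$. Initialize $M_1=J/2$.
2. **For** each segment $j=1,2,\dots$:
   - Compute $\theta_j=\theta(M_j)$. Toss a fair coin $b_j$, except that $b_1=1$.
   - If $b_j=1$, draw $v_j$ uniformly from the unit sphere of $\mathbb R^d$ and set $\tilde\theta_j=\theta_j+\delta v_j$. Otherwise keep $v_j=v_{j-1}$ and $\tilde\theta_j=\tilde\theta_{j-1}$.
   - Run $K_{\tilde\theta_j}$ on the segment and record the average cost $\hat\ell_j$.
   - Set $g_j=(d/\delta)\hat\ell_jv_j$ if $(b_{j-1},b_j)=(1,0)$, and $g_j=0$ otherwise.
   - Set $M_{j+1}=\mathrm{Proj}_{\mathcal M}\big(M_j-\eta\nabla_M\langle g_j,W_M(\theta_j)\rangle\big)$.

Each segment requires one semidefinite program and one spectral projection, both of size $O((m+p)H)$.

**Theorem 6.2.** Let $\alpha=2$ for smooth costs and $\alpha=1$ otherwise. With $\delta=\frac{\gamma}{8H}T^{-1/(2\alpha+2)}$ and $\eta=\delta/\sqrt T$, Algorithm 1 has regret at most $PT^{3/4}$ if $\alpha=1$, and at most $PT^{2/3}$ if $\alpha=2$.

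*Proof.* Fix $K\in\Pi$ and let $\zeta=[K]$. Let $V=W_{M^\star}$ be the field (4.1) for $\Gamma=[G]$. The matrices $M_j$ perform online gradient descent on linear losses whose gradients have norm at most $P/\delta$. Since $W_{M_j}(\theta_j)=0$, the standard regret bound [30] reads
$$-\sum_j\langle g_j,V(\theta_j)\rangle\le P\Big(\frac1\eta+\frac{\eta T}{\delta^2}\Big)\le\frac{P\sqrt T}{\delta}.\tag{6.1}$$
Lemma 6.1 also gives $\|\theta_{j+1}-\theta_j\|\le P\eta/\delta=P/\sqrt T$.

*Regret of the centers.* For $j\ge3$, condition on the first $j-2$ segments. This fixes $\theta:=\theta_{j-1}$. With probability $1/4$ we have $(b_{j-1},b_j)=(1,0)$. In that case $\theta_j=\theta$, and both segments use $\theta+\delta v$ for a fresh $v$.

Let $w$ be uniform in the unit ball. The identity $\mathbb E[(d/\delta)f(\theta+\delta v)v]=\mathbb E\nabla f(\theta+\delta w)$ from [29], together with Lemma 4.2, gives
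$$-\mathbb E\langle g_j,V(\theta_j)\rangle\ge-\tfrac14\mathbb E\langle\nabla f_j(\theta+\delta w),V(\theta)\rangle-P/T.$$
Since $h_j$ is convex on $\mathbb R^d$, almost every $\theta'$ satisfies
$$-\langle\nabla f_j(\theta'),V(\theta')\rangle\ge f_j(\theta')-f_j(\zeta).$$
Apply this at $\theta'=\theta+\delta w$. Replacing $V(\theta')$ by $V(\theta)$, and $f_j(\theta')$ by $f_j(\theta)$, costs at most $P\delta$. For smooth costs it costs $P\delta^2$ in expectation, because the first-order terms have mean zero. Summing over $j$ and using (6.1),
$$\sum_{j\ge3}\mathbb E\big[f_j(\theta_{j-1})-f_j(\zeta)\big]\le P\big(\sqrt T/\delta+T\delta^\alpha\big).\tag{6.2}$$

*Cost of exploration and memory.* For $j>H$, condition on the segments before $j-H$. This fixes $\bar\theta=\theta_{j-H}$. Except with probability $2^{-H}$, one of the coins $b_{j-H},\dots,b_{j-1}$ equals one.

Given any such outcome of the coins, $v_{j-1}$ and $v_j$ have mean zero. Moreover, $\tilde\theta_{j-1}$ and $\tilde\theta_j$ are within $P/\sqrt T$ of $\bar\theta+\delta v_{j-1}$ and $\bar\theta+\delta v_j$, and $\theta_{j-1}$ is within $P/\sqrt T$ of $\bar\theta$. Expanding $\ell_j$ around $(\bar\theta,\bar\theta)$ and using Lemma 4.2,
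$$\mathbb E\hat\ell_j\le\mathbb Ef_j(\theta_{j-1})+P\big(\delta^\alpha+T^{-1/2}\big).$$

Combine this with (6.2) and Lemma 4.2(2), and multiply by $H$. The first $H$ segments and any incomplete last segment add at most $P$. The regret is therefore at most $P(\sqrt T/\delta+T\delta^\alpha)$, and the choice of $\delta$ gives both rates. ∎

We now return to the setting of [1]. There $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_0=0$ and bounded $w_t$, and a $(\kappa,\gamma)$-strongly stable gain $K_0$ is given. The comparators are the disturbance-action policies
$$u_t=-K_0x_t+\sum_{i\ge1}N^{[i]}w_{t-i},\qquad\|N^{[i]}\|\le\kappa^3\kappa_B(1-\gamma)^i,$$
where $\kappa_B\ge\|B\|$.

**Corollary 6.3.** Suppose the loop contains a fixed model $(\hat A,\hat B)$ with error at most a suitable $1/\mathrm{poly}(\kappa,\kappa_B,1/\gamma)$. Then the bounds of Theorems 5.1 and 6.2 hold against all disturbance-action policies, for a learner that observes only the costs.

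*Proof.* Write $u=-K_0x+v$ and treat $v$ as the input. Take as output the estimated perturbation $y_t=x_t-\hat Ax_{t-1}-\hat Bu_{t-1}$. Put
$$\bar w_t=w_{t-1},\quad E=(I-z(A-BK_0))^{-1},\quad\Delta_2=B-\hat B,\quad\Delta_1=A-\hat A-\Delta_2K_0.$$
Then $x=E\bar w+zEBv$ and $y=(I+z\Delta_1E)\bar w+Gv$, where $G=z^2\Delta_1EB+z\Delta_2$.

A disturbance-action policy has the form $v=N\bar w$ for a filter $N$. It produces the same trajectory as $v=Ky$ with
$$K=N(I+z\Delta_1E+GN)^{-1}.$$
At radius $r=\exp(\gamma/2)$, both $\|E\|_r$ and $\|N\|_r$ are at most some $R=\mathrm{poly}(\kappa,\kappa_B,1/\gamma)$. A small enough model error gives $\|G\|_r\le1/(8R)$ and $\|z\Delta_1E\|_r\le1/4$, and hence $\|K\|_r\le2R$. After multiplying $y$ by $4R$, both gains are at most $1/2$. The assumptions of Section 4 then hold with $\gamma/2$ in place of $\gamma$ and a polynomially larger $\kappa$. ∎

**Remark.** Under the controllability assumption of [1], its identification procedure produces such a model in $O(\log T)$ rounds. The learner never needs to see the state again.

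## 7 Conclusions and Open Questions

Within the small-gain class, the scalar loss alone supports non-stochastic control with the optimal regret exponent. A model is needed only to certify stability, and constant accuracy is enough for that.

Several questions remain. Theorem 5.1 is non-constructive, and the degree of its polynomial grows quickly with $k$. We do not know whether $\tilde O(T^{2/3})$ is attainable in polynomial time for non-smooth costs. Our lower bound uses a non-smooth cost, so it does not determine the optimal exponent for smooth costs. Finally, it is open when a learner that sees only the loss can compete with controllers whose stability is not certified in advance.

## References

1. P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
2. D. Youla, H. Jabr, J. Bongiorno. Modern Wiener–Hopf design of optimal controllers, Part II. IEEE Trans. Automatic Control, 1976.
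3. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
4. E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT, 2020.
5. M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
6. A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
7. A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
8. Y. J. Sun, Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
9. U. Ghai, A. Gupta, W. Xia, K. Singh, E. Hazan. Online nonstochastic model-free reinforcement learning. NeurIPS, 2023.
10. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
11. D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, M. Wainwright. Derivative-free methods for policy optimization. AISTATS, 2019.
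12. U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.
13. A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
14. S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. COLT, 2016.
15. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
16. T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. Mathematical Statistics and Learning, 2020.
17. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
18. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
19. S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
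20. G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML, 2008.
21. C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
22. A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. SIAM J. Control, 1974.
23. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
24. J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
25. C. Foias, A. Frazho. *The Commutant Lifting Approach to Interpolation Problems*. Birkhäuser, 1990.
26. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
27. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
28. P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
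29. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
30. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
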